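# Sharp gap conditions for a regularized iteration for the multiple-set split feasibility problem in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The split feasibility iteration of Khan, Abbas and Shehu evaluates every mapping of a family at every step. We determine how long a mapping may be left out. Let the regularization parameters $\alpha_n$ decrease to $0$ with $n\alpha_n$ nondecreasing, and keep the weight of the identity bounded away from $0$. Require only that each mapping receive a total weight bounded away from $0$ in the $G_n$ steps starting at step $n$, where $G_n$ is nondecreasing. Under those authors' hypotheses on the mappings, this guarantees strong convergence if and only if $\alpha_nG_n\to0$ for a family of one mapping, and if and only if $\alpha_nG_n^2\to0$ for two or more. For finite families of at least four single-valued mappings, the exact condition is instead $\sup_n\alpha_nG_n^2<\infty$. With $\alpha_n=1/(n+1)$, the order $1;\,1,2;\,1,2,3;\dots$ can fail even for projections onto hyperplanes.

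*2020 Mathematics Subject Classification.* 47H04, 47H09, 47J25.

*Key words and phrases.* Split feasibility problem, multi-valued quasi-nonexpansive mapping, Halpern iteration, unbounded gaps, strong convergence.

## 1. INTRODUCTION

Throughout, $H_1$ and $H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [4] asks for a point of one closed convex set whose image under $A$ lies in another. We consider the version in which the first set is the common fixed point set of mappings $S_1,S_2,\dots$ and the second is the fixed point set $F(T)$ of a mapping $T$. The number of mappings $S_i$ is $N\in\{1,2,\dots,\infty\}$, and the solution set is
$$\Omega=\Big\{x\in\bigcap_iF(S_i):Ax\in F(T)\Big\}.$$

**Definition 1.1.** A mapping $T:H_2\to H_2$ is *uniformly $L$-Lipschitzian* if every power $T^n$ is $L$-Lipschitz. It is a *total asymptotically strict pseudocontraction* if, for all $x,y,n$,
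$$\|T^nx-T^ny\|^2\le\|x-y\|^2+k\|(I-T^n)x-(I-T^n)y\|^2+\mu_n\phi(\|x-y\|)+\xi_n. \tag{1.1}$$
Here $k\in[0,1)$, the numbers $\mu_n,\xi_n\ge0$ tend to $0$, and $\phi$ is continuous and strictly increasing with $\phi(0)=0$.

The exponent $n$ is missing from the definition printed in [11], but the proof there uses (1.1).

**Definition 1.2.** Let $S$ map $H_1$ into its nonempty closed bounded subsets, and let $\tilde H$ be the Hausdorff metric. A point $q$ is a *fixed point* if $q\in Sq$, and an *endpoint* if $Sq=\{q\}$. The mapping is *nonexpansive* if $\tilde H(Sx,Sq)\le\|x-q\|$ for all $x,q$. It is *quasi-nonexpansive* if $F(S)\neq\emptyset$ and this inequality holds whenever $q\in F(S)$. It is *demiclosed at the origin* if $x_n\rightharpoonup x$ and $d(x_n,Sx_n)\to0$ imply $x\in Sx$.

The hypotheses on the data are as follows.

**(H1)** Each $S_i$ is quasi-nonexpansive and demiclosed at the origin, and every *common* fixed point is an endpoint of every $S_i$.

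**(H2)** $T$ is uniformly $L$-Lipschitzian and satisfies (1.1), with $\sum(\mu_n+\xi_n)<\infty$ and $\phi(t)=O(t^2)$ as $t\to\infty$.

**(H3)** $\Omega\ne\emptyset$ and $0<\gamma<(1-k)/\|A\|^2$.

Given $x_1\in H_1$, parameters $\alpha_n\in(0,1)$ and weights $\beta_{i,n}\ge0$ with $\sum_{i=0}^N\beta_{i,n}=1$, put
$$\begin{cases}u_n=(1-\alpha_n)x_n,\qquad y_n=u_n+\gamma A^*(T^n-I)Au_n,\\ x_{n+1}=\beta_{0,n}y_n+\sum_{i=1}^N\beta_{i,n}w_{i,n},\qquad w_{i,n}\in S_iy_n.\end{cases}\tag{1.2}$$
Chang *et al.* [5] proved weak convergence of this scheme without the factor $1-\alpha_n$; see [6] for an extension. Khan, Abbas and Shehu introduced that factor and obtained the following result.

**Theorem 1.1** ([11]). *Assume (H1)–(H3), $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\mu_n+\xi_n=o(\alpha_n)$. If the weights are positive and*
$$\liminf_{n\to\infty}\beta_{0,n}\beta_{i,n}>0\quad\text{for every }i\ge1,\tag{1.3}$$
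*then $\{x_n\}$ converges strongly to a point of $\Omega$.*

For $N=\infty$, each step of this method needs infinitely many evaluations. An implementation has to leave mappings out. We therefore fix positive integers $G_n$ and replace (1.3) by the *gap condition*
$$\liminf_{n\to\infty}\beta_{0,n}>0,\qquad\liminf_{n\to\infty}\sum_{m=n}^{n+G_n-1}\beta_{i,m}>0\quad\text{for every }i\ge1.\tag{1.4}$$
Condition (1.3) is the case $G_n\equiv1$.

For $A=T=I$, scheme (1.2) is a form of Halpern's iteration [8]. Bauschke [2] treated that iteration for finite families in cyclic order, and related methods for countable families appear in [3, 9]. The results of this kind known to us keep the gaps of each mapping bounded or impose a compatibility condition on the sequence of operators. Without regularization, Tseng [14] allowed growing gaps, and Kong, Pajoohesh and Herman [12] studied weights for infinitely many sets. We know of no exact gap condition for a regularized iteration.

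**Question.** How fast may $G_n$ grow if (1.4) is still to guarantee strong convergence of (1.2)?

We answer this when $\alpha_n$ decreases to $0$ and both $n\alpha_n$ and $G_n$ are nondecreasing. In each row below, the condition is necessary and sufficient for strong convergence for all data of that class satisfying (H1)–(H3) and all weights satisfying (1.4).

| Family $\{S_i\}$ | Exact condition | For $\alpha_n=1/(n+1)$ |
|---|---|---|
| $N=1$ | $\alpha_nG_n\to0$ | $G_n=o(n)$ |
| $2\le N\le\infty$ | $\alpha_nG_n^2\to0$ | $G_n=o(\sqrt n)$ |
| single-valued, $4\le N<\infty$ | $\sup_n\alpha_nG_n^2<\infty$ | $G_n=O(\sqrt n)$ |
| single-valued, $N=\infty$ | $\alpha_nG_n^2\to0$ | $G_n=o(\sqrt n)$ |

The third row takes most of the work, in both directions. All our counterexamples have $A=T=I$ and nonexpansive $S_i$. They use an idea of Genel and Lindenstrauss [7] and Hundal [10]: an averaged mapping can move a point slowly along a sphere with little loss of radius.

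## 2. PRELIMINARIES

We use three known results.

**Lemma 2.1** ([16]). *Under (H2), the set $F(T)$ is closed and convex. Moreover, $y_n\rightharpoonup y$ and $\|y_n-Ty_n\|\to0$ imply $Ty=y$.*

**Lemma 2.2** ([15]). *Let $s_n\ge0$ and $s_{n+1}\le(1-t_n)s_n+t_n\sigma_n+\varepsilon_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup\sigma_n\le0$, $\varepsilon_n\ge0$ and $\sum\varepsilon_n<\infty$. Then $s_n\to0$.*

**Lemma 2.3** (Minty [13]). *Let $H$ be a Hilbert space, and let $\mathcal M\subset H\times H$ be monotone, that is, $\langle b-b',a-a'\rangle\ge0$ for all $(a,b),(a',b')\in\mathcal M$. Then there is $J:H\to H$ such that $2J-I$ is nonexpansive and $J(a+b)=a$ for all $(a,b)\in\mathcal M$.*

If $q$ is an endpoint of a quasi-nonexpansive mapping $S$, then
$$\|w-q\|\le\tilde H(Sx,Sq)\le\|x-q\|\qquad(w\in Sx).\tag{2.1}$$
Under (H1), this inequality shows that $\bigcap_iF(S_i)$ is convex. Each $F(S_i)$ is weakly sequentially closed, by demiclosedness. Hence, under (H1)–(H3), $\Omega$ is closed and convex. Its point $p$ of least norm satisfies
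$$\langle p,q-p\rangle\ge0\qquad(q\in\Omega).\tag{2.2}$$

## 3. MAIN RESULTS

The following conditions are in force throughout this section.

1. $\{\alpha_n\}\subset(0,1)$ is nonincreasing and tends to $0$, and $\{n\alpha_n\}$ is nondecreasing.
2. $\{G_n\}$ is a nondecreasing sequence of positive integers.

The first condition covers $\alpha_n=(n+1)^{-a}$ with $0<a\le1$. It gives
$$\frac nm\,\alpha_n\le\alpha_m\le\alpha_n\quad(m\ge n),\qquad\alpha_n\ge\frac{\alpha_1}n.\tag{3.1}$$

We begin with a lemma on paths of finite length. Its induction on the number of sets is in the spirit of Amemiya and Ando [1].

**Lemma 3.1.** *Let $N<\infty$, let $Y_0,\dots,Y_N$ be subsets of a Hilbert space, and let $z(t)=z(0)+\sum_{i=0}^NV_i(t)$ for $t\ge0$. Suppose that, for all $s<t$ and all $i$:*

*(a) $\sum_j\|V_j(t)-V_j(s)\|\le t-s$;*

*(b) $\langle V_i(t)-V_i(s),q\rangle\ge0$ for all $q\in Y_i$;*

*(c) if $V_i(t)\ne V_i(s)$, then $z([s,t])$ meets $Y_i$.*

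*Then $\|z(t)\|$ is nondecreasing. Moreover, for $\delta,\ell>0$ there is $\psi=\psi(N,\delta,\ell)>0$ such that $0<t-s\le\ell$ and $\|z(t)-z(s)\|\ge\delta$ imply $\|z(t)\|^2-\|z(s)\|^2\ge\psi$.*

*Proof.* Let $\mathcal J(s,t)$ be the set of $i$ for which $z([s,t])$ meets $Y_i$. Suppose that each $Y_i$ with $i\in\mathcal J(s,t)$ has a point within $\eta$ of $z(s)$. By (b) and (c), $\langle V_i(t)-V_i(s),z(s)\rangle\ge-\eta\|V_i(t)-V_i(s)\|$ for every $i$. Therefore
$$\|z(t)\|^2-\|z(s)\|^2\ge\|z(t)-z(s)\|^2-2\eta(t-s).\tag{3.2}$$
One can always take $\eta=t-s$. Summing over fine partitions shows that $\|z\|$ is nondecreasing.

For the second assertion, use induction on the size of $\mathcal J(s,t)$. If this set is empty, then $z(t)=z(s)$ and there is nothing to prove. Otherwise put $\eta=\delta^2/(4\ell)$, which is less than $\delta$ because $\delta\le\ell$. Let $\tau>s$ be the first time at which $\|z(\tau)-z(s)\|=\eta$. If $\mathcal J(s,\tau)=\mathcal J(s,t)$, then (3.2) gives the lower bound $\delta^2/2$. If not, apply the induction hypothesis on $[s,\tau]$ with $\eta$ in place of $\delta$, and use monotonicity. □

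**Theorem 3.1.** *Assume (H1)–(H3) and (1.4). Every sequence generated by (1.2) converges strongly to the point $p$ of least norm in $\Omega$ in each of the following cases:*

*(i) $\alpha_nG_n^2\to0$;*

*(ii) $N=1$ and $\alpha_nG_n\to0$;*

*(iii) $N<\infty$, every fixed point of each $S_i$ is an endpoint of that $S_i$ (as holds for single-valued mappings), and $\sup_n\alpha_nG_n^2<\infty$.*

*Proof.* Put $F_0=A^{-1}(F(T))$ and $r_n=(T^n-I)Au_n$. Put also $v_{0,n}=y_n-u_n$ and, for $i\ge1$, $F_i=F(S_i)$ and $v_{i,n}=\beta_{i,n}(w_{i,n}-y_n)$. Then
$$x_{n+1}-x_n=-\alpha_nx_n+\sum_{i\ge0}v_{i,n}.\tag{3.3}$$

**Step 1. One-step estimates.** Let $q\in F_0$ and $\varepsilon_n(q)=\gamma\big(\mu_n\phi(\|Au_n-Aq\|)+\xi_n\big)$. Expanding (1.1) at the pair $Au_n,Aq$ gives
$$\|y_n-q\|^2\le\|u_n-q\|^2-\gamma(1-k-\gamma\|A\|^2)\|r_n\|^2+\varepsilon_n(q).\tag{3.4}$$
The identity for the squared norm of a convex combination gives
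$$\begin{aligned}\|x_{n+1}-p\|^2\le\|y_n-p\|^2&-\sum_{i\ge1}\beta_{i,n}\big(\|y_n-p\|^2-\|w_{i,n}-p\|^2\big)\\&-\beta_{0,n}\sum_{i\ge1}\beta_{i,n}\|w_{i,n}-y_n\|^2.\end{aligned}\tag{3.5}$$
All subtracted terms are nonnegative, by (2.1). We have $\|u_n-p\|\le\max\{\|x_n-p\|,\|p\|\}$ and $\varepsilon_n(p)=O\big((\mu_n+\xi_n)(1+\|u_n-p\|^2)\big)$. Hence $R=\sup_n\|x_n-p\|$ is finite, and $\sum_n\varepsilon_n(q)<\infty$ for each $q\in F_0$.

Define
$$d_n=\|u_n-p\|^2-\|x_{n+1}-p\|^2+\varepsilon_n(p)\ge0.$$
By (3.4), (3.5) and (1.4), there is a constant $B$ such that, for large $n$,
$$\|r_n\|^2+\sum_{i\ge1}\beta_{i,n}\|w_{i,n}-y_n\|^2\le Bd_n,\qquad\Big(\sum_{i\ge0}\|v_{i,n}\|\Big)^2\le Bd_n.\tag{3.6}$$
Next use the identity
$$2\langle w-y,q-p\rangle=\big(\|y-q\|^2-\|w-q\|^2\big)-\big(\|y-p\|^2-\|w-p\|^2\big).$$
Together with (2.1), (3.4) and (3.5), it yields
$$\begin{aligned}2\langle v_{0,n},q-p\rangle&\ge-d_n-\varepsilon_n(q)&&\text{if }q\in F_0,\\2\langle v_{i,n},q-p\rangle&\ge-d_n&&\text{if }i\ge1\text{ and }S_iq=\{q\}.\end{aligned}\tag{3.7}$$
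Finally, with $E_n=\|x_n-p\|^2$ and $\zeta_n=\langle p,p-x_n\rangle$, expanding $\|u_n-p\|^2$ gives
$$E_{n+1}\le(1-\alpha_n)E_n+2\alpha_n\zeta_n+O(\alpha_n^2)-d_n+\varepsilon_n(p).\tag{3.8}$$

**Step 2. Reduction to quiet windows.** Put $g_n=G_{2n}+1$. By (3.1), the growth hypothesis of each case remains true with $g_n$ in place of $G_n$. In all three cases $\alpha_ng_n\to0$, and so $g_n/n\to0$.

Fix an integer $M\ge1$. Divide the window $W_n=[n,n+Mg_n)$ into $M$ consecutive blocks of length $g_n$. For large $n$ we have $W_n\subset[n,2n]$. Thus for each $i\ge1$ there is $b_i>0$ such that, for large $n$, the weights $\beta_{i,m}$ sum to at least $b_i$ on every block. Also $\alpha_m/\alpha_n\to1$ uniformly for $m\in W_n$.

Let $m_l=m_l(n)$ maximize $\zeta_m$ on the $l$-th block, and set
$$\lambda_n=Mg_n\alpha_n,\qquad D_n=\sum_{m\in W_n}d_m,\qquad\bar\zeta_n=\frac1M\sum_{l=1}^M\zeta_{m_l}.$$
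Fix $Z>\sup_n|\zeta_n|$, and call $n$ *quiet* if $D_n\le2Z\lambda_n$. Let $\omega_M$ be the upper limit of $\max\{\bar\zeta_n,0\}$ along quiet $n$, with $\omega_M=0$ if there are only finitely many. We claim that
$$\limsup_{n\to\infty}E_n\le2\omega_M.\tag{3.9}$$

Write $n'=n+Mg_n$. By (3.8), $E_{n'}\le E_m+o(1)$ and $E_m\le E_n+o(1)$, uniformly for $m\in W_n$. Summing (3.8) over the window therefore gives
$$(1+\lambda_n)E_{n'}\le E_n+2\lambda_n\bar\zeta_n-D_n+o(\lambda_n)+\sum_{m\in W_n}\varepsilon_m(p).$$
Whether or not $n$ is quiet, $2\lambda_n\bar\zeta_n-D_n\le\lambda_n(2\omega_M+o(1))$. Along consecutive windows, the sum of $\lambda_n/(1+\lambda_n)$ diverges. Lemma 2.2, applied to $\max\{E_n-2\omega_M,0\}$ at their starting points, now proves (3.9). It remains to show that $\inf_M\omega_M=0$.

**Step 3. Weak limits in quiet windows.** From now on $n\to\infty$ along quiet indices realizing $\omega_M$, and we pass to subsequences freely. Then $D_n\to0$. By (3.6), the vectors $r_m$, $y_m-x_m$, $u_m-x_m$ and $x_{m+1}-x_m$ tend to $0$ uniformly on $W_n$. The terms $\alpha_mx_m$ in (3.3) have total norm $o(1)$ on $W_n$. We record three facts, in which $I=I(n)$ is any subinterval of $W_n$.

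**(Q1)** Every weak limit of points $x_{m(n)}$ with $m(n)\in W_n$ lies in $F_0$. Indeed, windows have length at least two, and for $m,m+1\in W_n$,
$$\|TAu_m-Au_m\|\le L\|r_m\|+(L+1)\|A\|\,\|u_{m+1}-u_m\|+\|r_{m+1}\|\to0.$$
So Lemma 2.1 applies.

**(Q2)** Let $i\ge1$. If $\sum_{m\in I}\beta_{i,m}$ is bounded away from $0$, there is $m(n)\in I$ such that all weak cluster points of $x_{m(n)}$ lie in $F_i$. Indeed, (3.6) gives an index with $\|w_{i,m}-y_m\|^2=O(D_n)$, and $S_i$ is demiclosed at the origin. For any $I$, the Cauchy–Schwarz inequality also gives
$$\Big(\sum_{m\in I}\|v_{i,m}\|\Big)^2\le BD_n\sum_{m\in I}\beta_{i,m}.\tag{3.10}$$

**(Q3)** For fixed $i\ge0$ and $q$ as in (3.7), $\liminf\sum_{m\in I}\langle v_{i,m},q-p\rangle\ge0$.

We now treat the three cases.

**Case (i).** Take $M=1$. By (3.3) and (3.6), the diameter of $\{x_m:m\in W_n\}$ is at most $\sqrt{Bg_nD_n}+o(1)$. This tends to $0$, because $g_nD_n\le2Z\alpha_ng_n^2$. (This use of Cauchy–Schwarz is familiar from quasi-cyclic orders [14].) By (Q1) and (Q2), every weak cluster point of $x_{m_1}$ lies in $\Omega$. Hence $\omega_1=0$ by (2.2).

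**Case (ii).** Let $M\ge3$ and $l\le M-2$. Take the shortest interval starting at $m_l$ on which $S_1$ has total weight at least $b_1$. It ends in block $l$ or $l+1$, and its total weight is at most $b_1+1$. Choose $t_l$ in it by (Q2). We may assume that
$$x_{m_l}-p\rightharpoonup z_l\quad(l\le M),\qquad x_{t_l}-p\rightharpoonup q_l\quad(l\le M-2).$$
Then $p+z_l\in F_0$ and $p+q_l\in\Omega$.

Between $m_l$ and $t_l$, the vectors $v_{1,m}$ have total norm $o(1)$ by (3.10). So (Q3) with $i=0$ gives $\langle q_l-z_l,z_l\rangle\ge0$. Between $t_l$ and $m_{l+2}$, (Q3) with $i=0,1$ gives $\langle z_{l+2}-q_l,q_l\rangle\ge0$. Consequently
$$\|z_{l+2}\|^2\ge\|q_l\|^2\ge\|z_l\|^2+\|q_l-z_l\|^2,$$
and $\sum_{l\le M-2}\|q_l-z_l\|^2\le2R^2$. By (2.2), $-\langle p,z_l\rangle\le\|p\|\,\|q_l-z_l\|$. Thus $\omega_M\le\|p\|R\sqrt{2/M}+2Z/M$, which tends to $0$.

**Case (iii).** Give step $m$ the duration $\sum_{i=0}^N\|v_{i,m}\|$, and measure time from the start of $W_n$. Let $V_i^n(t)$ interpolate linearly the partial sums of the $v_{i,m}$ over $W_n$, and let it be constant after the window ends. These functions satisfy (a) of Lemma 3.1. By (3.6), the durations $\ell_1,\dots,\ell_M$ of the blocks satisfy
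$$\sum_{l=1}^M\ell_l^2\le Bg_nD_n\le B'M,\qquad B'=2BZ\sup_n\alpha_ng_n^2.\tag{3.11}$$

By a diagonal argument, we may assume that $x_n-p\rightharpoonup z(0)$ and $V_i^n(t)\rightharpoonup V_i(t)$ for all $t$ and $i$. We may also assume that the times of the block boundaries and of the indices $m_l$ converge. Put $z=z(0)+\sum_iV_i$. Whenever the time of an index $m(n)\in W_n$ tends to $t$, we have $x_{m(n)}-p\rightharpoonup z(t)$. In particular, $\|z(t)\|\le R$.

Lemma 3.1 applies with $Y_i=F_i-p$. Property (a) passes to weak limits. Property (b) follows from (Q3) and the endpoint assumption, since individual steps tend to $0$. For (c) with $i=0$, use (Q1). If $i\ge1$ and $V_i(t)\neq V_i(s)$, then (3.10) forces the total weight of $S_i$ on the corresponding intervals to tend to infinity, and (Q2) gives (c). By (Q1) and (Q2), the path $z$ also meets every $Y_i$ during every block.

Fix $\epsilon>0$. There is $\delta>0$, independent of $M$, such that
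$$\|y\|\le R\ \text{ and }\ \max_id(y,Y_i)\le2\delta\quad\Longrightarrow\quad-\langle p,y\rangle\le\epsilon.$$
Otherwise weak compactness would give a point of $\Omega$ violating (2.2).

Now fix $\ell>0$. By (3.11), at most $B'M/\ell^2$ blocks have limiting duration greater than $\ell$. By Lemma 3.1, in at most $R^2/\psi(N,\delta,\ell)$ of the other blocks does $z$ reach distance $\delta$ from its value at the start of the block. In every remaining block, $z$ stays within $2\delta$ of all the $Y_i$. Therefore
$$\omega_M\le\epsilon+Z\Big(\frac{B'}{\ell^2}+\frac{R^2}{M\psi(N,\delta,\ell)}\Big).$$
Let $M\to\infty$, then $\ell\to\infty$, and then $\epsilon\to0$. □

Case (iii) depends on a bound for the length of the path. Without such a bound, three sets already allow a bounded path of increasing norm to leave the origin and return to it weakly. This is the content of the next lemma.

**Lemma 3.2.** *In $\ell^2$ there is a sequence $z_0=0,z_1,z_2,\dots$ with $z_{j+1}\ne z_j$, $\|z_j\|\le1/2$ and $z_j\rightharpoonup0$, such that*
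$$\langle z_{j+1}-z_j,z_r\rangle\ge0\quad\text{whenever }r\equiv j\text{ or }r\equiv j+1\pmod3.\tag{3.12}$$

*Proof.* By scaling, it suffices to construct a bounded such sequence in a separable Hilbert space. Translates of a Gaussian give unit vectors $f(t)\in L^2(\mathbb R)$ with $\langle f(s),f(t)\rangle=e^{-(s-t)^2}$, and $f(t)\rightharpoonup0$ as $t\to\infty$. Put
$$a_0=0,\qquad a_l=\exp\Big(2\sum_{i=1}^li^{-2}\Big)\,f\Big(\sum_{i=1}^li^{-1}\Big)\quad(l\ge1),\qquad\Delta_l=a_{l+1}-a_l.$$
Then $a_l\rightharpoonup0$. The formula for the inner products gives
$$\langle\Delta_l,a_s\rangle>0\qquad(s\ge\max\{l,1\}).\tag{3.13}$$

Adjoin planes $\Pi_1,\Pi_2,\dots$, orthogonal to one another and to $L^2(\mathbb R)$. In $\Pi_l$ take three unit vectors $o_{l,j}$, indexed by $j$ modulo $3$, with sum zero. Their mutual inner products are $-1/2$.

We construct the sequence in stages $l=1,2,\dots$. Stage $l$ consists of the indices $j_l\le j<j_{l+1}=j_l+P_l$, where $j_1=1$ and the $P_l$ are increasing multiples of $3$. With coefficients $\Lambda_{l,s}>0$ to be chosen, set
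$$\kappa_{l,j}=-\sum_{1\le s<l}\Lambda_{l,s}\,o_{s,j+2},\qquad z_j=a_l+\frac1{P_l}\Big(o_{l,j}+\sum_{r=j_l}^{j-1}(\Delta_l+\kappa_{l,r})\Big).$$
The norm $\kappa_l=\|\kappa_{l,j}\|$ does not depend on $j$, and any three consecutive $\kappa_{l,j}$ sum to zero. Hence each point of stage $l$ is within $(\kappa_l+1)/P_l$ of the segment $[a_l,a_{l+1}]$. For each $j$ in stage $l$, including the last,
$$P_l(z_{j+1}-z_j)=\Delta_l+\kappa_{l,j}+\pi_j,\qquad\pi_j\in\Pi_l\oplus\Pi_{l+1},\quad\|\pi_j\|\le2.\tag{3.14}$$
Likewise $z_1-z_0=\Delta_0+\pi_0$ with $\pi_0\in\Pi_1$ and $\|\pi_0\|\le1$. We put $\kappa_0=0$.

Suppose the stages before $l$ are fixed. First choose the $\Lambda_{l,s}$. A point $z_r$ of stage $s<l$ has no component in the planes after $\Pi_s$. If $r\equiv j$ or $j+1\pmod 3$, then $\langle-o_{s,j+2},z_r\rangle=1/(2P_s)>0$. We can therefore choose $\Lambda_{l,1},\dots,\Lambda_{l,l-1}$ successively so large that $\langle\Delta_l+\kappa_{l,j},z_r\rangle\ge0$ for all these points and all three residues $j$. Since $\pi_j\perp z_r$, this proves (3.12) when $r$ belongs to an earlier stage than $j$.

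Next, using (3.13), choose $P_l\ge l(\kappa_l+1)$ so large that
$$(\|\Delta_s\|+\kappa_s+2)\,\frac{\kappa_l+1}{P_l}\le\min\{\langle\Delta_s,a_l\rangle,\langle\Delta_s,a_{l+1}\rangle\}\qquad(0\le s\le l).$$
By (3.14), this proves (3.12) for $r$ in stage $l$ and all $j<j_{l+1}$. The case $r=0$ is trivial. Finally, stage $l$ lies within $1/l$ of $[a_l,a_{l+1}]$, so $\{z_j\}$ is bounded and weakly null. □

**Theorem 3.2.** *In each case below there are nonexpansive mappings $S_i$ satisfying (H1)–(H3) with $A=T=I$, and weights satisfying (1.4), for which a sequence generated by (1.2) does not converge strongly.*

*(a) If $\limsup\alpha_nG_n>0$, one can take a single mapping $\mathbb R\to\mathbb R$.*

*(b) If $\limsup\alpha_nG_n^2>0$, one can take countably many reflections in hyperplanes of $\ell^2$.*

*(c) If $\limsup\alpha_nG_n^2>0$, one can also take two mappings on $\ell^2$, one of them multi-valued.*

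*(d) If $\sup_n\alpha_nG_n^2=\infty$, one can take four single-valued mappings on $\ell^2$. In this case the sequence does not even converge weakly.*

*Each example with finitely many mappings extends to every larger $N$.*

*Proof.* We say that step $n$ *uses* $S_i$ if $\beta_{0,n}=\beta_{i,n}=1/2$. It is *idle* if $\beta_{0,n}=1$, so that $x_{n+1}=(1-\alpha_n)x_n$. All steps in the four examples are of these two kinds. To increase $N$, add identity mappings $S_i$ and transfer the weight $2^{-i-1}$ from $\beta_{0,n}$ to each of them. Recall that single-valued nonexpansive mappings are demiclosed at the origin.

**(a)** Let $S_1x=2-x$. Choose $c>0$ and times $n_\nu$ with $\alpha_{n_\nu}G_{n_\nu}\ge c$ and $n_{\nu+1}>2n_\nu$. Make the $\min\{G_{n_\nu}-1,n_\nu\}$ steps starting at $n_\nu$ idle, and use $S_1$ at all other steps. Then (1.4) holds. Each use of $S_1$ produces the value $1$. By (3.1), the $\alpha_n$ in the $\nu$-th idle interval sum to at least $\frac12\min\{c-\alpha_{n_\nu},\alpha_1\}$. Hence $\liminf x_n<1=\limsup x_n$.

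The other examples share a schedule. We choose times with $n_{\nu+1}\ge2n_\nu$, remain idle before time $2n_1$, and then perform consecutive *rounds*. A round starting in $[2n_\nu,2n_{\nu+1})$ has *type* $\nu$. We shall ensure that
$$\text{every round of type }\nu\text{ has length at most }\tfrac12\min\{G_{n_\nu},n_\nu\}.\tag{3.15}$$
If $n_\nu\le n<n_{\nu+1}$, then the round in progress at time $n$ and the next one both have type at most $\nu$. So $[n,n+G_n)$ contains a complete round. Thus (1.4) holds, provided each mapping is used in every round of sufficiently large type.

**(b)** Let $e_0,e_1,\dots$ be an orthonormal basis, and put $p=-e_0$ and $x_1=0$. Let $S_1$ and $S_2$ both be the reflection in $p+e_0^\perp$. For $M=2^m$ with $m\ge1$, and $0\le r\le M$, put
$$\varphi_r=\frac\pi M\min\{r,M-r\}.$$
For $1\le r\le M$, let $S_{M+r}$ be the reflection in the hyperplane through $p$ with normal $\cos\varphi_r\,e_0-\sin\varphi_r\,e_m$. A step using $S_i$ projects $u_n$ onto the corresponding hyperplane. A *sweep of length $j$* uses $S_1,\dots,S_j$ in order.

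Fix $m$. In a sweep, the use of $S_M$ removes the $e_0$-component of $x-p$. After the use of $S_{M+r}$, the component of $x-p$ in $\operatorname{span}\{e_0,e_m\}$ has the form $\rho_r(\cos\varphi_r\,e_m+\sin\varphi_r\,e_0)$. If this use occurs at step $n$ and $r\ge1$, then
$$\rho_r=(1-\alpha_n)\cos(\pi/M)\,\rho_{r-1}+\alpha_n\sin\varphi_r.\tag{3.16}$$
Every other step multiplies the $e_m$-coordinate by $1-\alpha_n$. In particular, that coordinate is always nonnegative.

Let $M\ge4$ and $0<\delta\le1$. Suppose that $\lceil\delta M\rceil$ consecutive sweeps have lengths in $[2M,3M]$, and that $\delta M^{-2}\le\alpha_n\le M^{-2}$ throughout them. The product of all contraction factors during these sweeps is at least
$$(1-M^{-2})^{3M^2}\cos^{M^2}(\pi/M)\ge c_0,$$
where $c_0>0$ is an absolute constant. Since $\sum_r\sin\varphi_r=\cot(\pi/(2M))\ge M/2$, the additive terms in (3.16) total at least $\delta/(2M)$ per sweep. At the end of these sweeps, therefore,
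$$\langle x_n,e_m\rangle\ge c_0\delta^2/2.\tag{3.17}$$
If this happens for infinitely many $m$ with the same $\delta$, then $\{x_n\}$ is not relatively compact.

Choose $0<c\le1$ and large times $n_\nu$ with $\alpha_{n_\nu}G_{n_\nu}^2\ge c$. Let $M=M_\nu$ be the power of two with
$$\tfrac1{16}\sqrt{c/\alpha_{n_\nu}}<M\le\tfrac18\sqrt{c/\alpha_{n_\nu}}.$$
A round of type $\nu$ is a sweep of length $2M$. Since $M\le G_{n_\nu}/8$ and $M^2\le n_\nu/(64\alpha_1)$, condition (3.15) holds, even for rounds of length $2M+1$. Put $\delta=\min\{\alpha_1,c/1024\}$. For large $\nu$, the first $\lceil\delta M\rceil$ rounds of type $\nu$ lie in $[2n_\nu,4n_\nu]$. There $\delta M^{-2}\le\alpha_n\le M^{-2}$ by (3.1), so (3.17) applies.

**(c)** Keep the notation of (b), and define
$$\hat S_1x=\{w:\|w-p\|\le\|x-p\|\},\qquad\hat S_2x=p+\sum_{m\ge1}(1-2^{-m})\langle x,e_m\rangle e_m.$$
Both mappings are nonexpansive. Every point is a fixed point of $\hat S_1$, so $\hat S_1$ is demiclosed at the origin. The only common fixed point is $p$, and it is an endpoint of both. Thus (H1) holds.

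Replace each use of $S_i$ in (b) by a use of $\hat S_1$ with the selection $S_iy_n\in\hat S_1y_n$. Append one use of $\hat S_2$ to each round. This step multiplies the $e_m$-coordinate by $(1-\alpha_n)(1-1/(2M))$. Since $(1-1/(2M))^M\ge1/2$, estimate (3.17) holds with $c_0/2$ in place of $c_0$.

**(d)** We build closed curves on the unit sphere, define four mappings that move along them, and show that the iteration follows these curves.

*The curves.* Identify $\ell^2$ with $H'\oplus H''$, where $H'$ contains the sequence of Lemma 3.2 and $H''$ is infinite dimensional. For a unit vector $h\in H''$ and $z\in H'$ with $\|z\|\le1/2$, write
$$z*h=z+\sqrt{1-\|z\|^2}\,h.$$
A *loop of depth* $K\ge3$ uses orthonormal vectors $h_0,\dots,h_{K-1},h'_1,\dots,h'_{K-1}$ in $H''$. It consists of the following oriented, labelled arcs, where $\bar\jmath\in\{1,2,3\}$ is the residue of $j$ modulo $3$.

- For $0\le j<K$, the arc $\Gamma_j=\{z*h_j:z\in[z_j,z_{j+1}]\}$, oriented from $z_j$ to $z_{j+1}$, with label $\bar\jmath$.
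- For $1\le j<K$, the arc $z_j*h$, as $h$ runs over the quarter circle from $h_{j-1}$ to $h'_j$, with label $\bar\jmath$.
- For $1\le j<K$, the arc $z_j*h$, as $h$ runs over the quarter circle from $h'_j$ to $h_j$, with label $\overline{j-1}$.
- The quarter of a great circle from $z_K*h_{K-1}$ to $h_0$, with label $4$.

These $3K-1$ arcs form a closed curve. Each is a circular arc of radius at least $\sqrt3/2$ and length at most $2$.

Put $e=z_1/\|z_1\|$, $c=\|z_1\|/2$ and $p=-e/c$. Each loop has the *base point* $a^*=(ce)*h_0\in\Gamma_0$. A direct calculation shows that $-(p+a^*)$ is a positive multiple of the tangent to $\Gamma_0$ at $a^*$, and that $\|p+a^*\|\le1/c$.

We use a sequence of loops whose vectors in $H''$ are mutually orthogonal. Choose their depths $K_\nu$ and the times $n_\nu$ inductively, writing
$$\theta_\nu=\sqrt{\alpha_{n_\nu}},\qquad g_\nu=\lceil K_\nu^3/\theta_\nu\rceil.$$
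Since $z_j\rightharpoonup0$, we can first choose $K_\nu>\max\{\nu,c^{-2}\}$ so that
$$|\langle z_{K_\mu},z_{K_\nu}\rangle|\le\theta_\mu/4\qquad(\mu<\nu).\tag{3.18}$$
Then choose $n_\nu$, with $n_\nu\ge K_{\nu-1}n_{\nu-1}$ if $\nu>1$, so that
$$4g_\nu\le\min\{G_{n_\nu},n_\nu\},\qquad g_\nu\theta_\nu^2\le1/K_\nu.\tag{3.19}$$
This is possible because $\alpha_nG_n^2$ is unbounded and $\alpha_1/n\le\alpha_n\to0$.

*The mappings.* For $i=1,\dots,4$, let $\mathcal M_i$ consist of $(0,0)$ and all pairs $(a,\theta_\nu^2a-\theta_\nu\tau)$, where $a$ lies on an arc of label $i$ in loop $\nu$ and $\tau$ is the unit tangent of that arc at $a$. We claim that $\mathcal M_i$ is monotone. Comparison with $(0,0)$ gives $\theta_\nu^2\ge0$. For two other pairs, with data $(a,\tau,\theta)$ and $(a',\tau',\theta')$, we need
$$(\theta^2+\theta'^2)(1-\langle a,a'\rangle)+\theta\langle\tau,a'\rangle+\theta'\langle\tau',a\rangle\ge0.\tag{3.20}$$

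On a single circular arc, $\theta=\theta'$ and $\langle\tau-\tau',a-a'\rangle=0$, so the last two terms cancel.

Now consider two different arcs with the same label $i\le3$. Their components in $H''$ are orthogonal, because the arcs involving any one vector $h_j$ or $h'_j$ have distinct labels. The $H'$-component of $\tau$ is a nonnegative multiple of some $z_{j+1}-z_j$ with $\bar\jmath=i$. The $H'$-component of $a'$ lies in a segment $[z_r,z_{r+1}]$ with $\bar r=i$. Hence $\langle\tau,a'\rangle\ge0$ by (3.12), and likewise $\langle\tau',a\rangle\ge0$.

Finally, consider the arcs of label $4$ in loops $\mu<\nu$, with $\theta=\theta_\mu$. By (3.18), the three inner products in (3.20) have absolute value at most $\theta/4$. So the left side is at least $\frac34(\theta^2+\theta'^2)-\frac14\theta(\theta+\theta')\ge0$. This proves the claim.

Let $J_i$ be given by Lemma 2.3, and put $S_ix=p+(2J_i-I)(x-p)$. These mappings are nonexpansive and fix $p$. A step using $S_i$ is
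$$x\mapsto p+J_i\big((1-\alpha_n)x-p\big).$$
Every step, including an idle one, is $(1-\alpha_n)$-Lipschitz.

*The rounds.* Fix $\nu$, and write $K,\theta,g$ for its parameters. The constants implied by $O(\cdot)$ below depend only on $c$.

A round of type $\nu$ begins with $g$ idle steps. Let $1-\eta$ be the product of their factors $1-\alpha_n$. Then $\eta\le1/K<c^2$. These steps send $p+a^*$ to $p+a^*-\eta(p+a^*)$. This point is within $O(\eta^2)$ of $p+a^{**}$, where $a^{**}\in\Gamma_0$ lies at arc length $\eta\|p+a^*\|<c$ beyond $a^*$.

Traverse the loop from $a^{**}$ onward to $a^*$. Divide each arc traversed into pieces of length $\theta$, with at most one shorter piece per arc. For each piece in order, the round uses the mapping given by its label. There are at most $3K(2/\theta+1)\le9K/\theta\le g$ pieces. The round thus uses all four mappings and has length at most $2g$, so (3.15) follows from (3.19).

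Consider a piece from $a^-$ to $a$ with label $i$. By construction, $J_i(a+\theta^2a-\theta\tau)=a$. Since $J_i$ is nonexpansive, $\|J_ia^--a\|\le2\theta^2$ for a full piece and $\|J_ia^--a\|\le3\theta$ for a shorter one. The factor $1-\alpha_n$ causes a further error $O(\theta^2)$ per step, because $\alpha_n\le\theta^2$. Adding these errors, we find that a round started at $p+a^*$ passes within
$$O(\eta^2+K\theta)\tag{3.21}$$
of $p+h_0$, and ends within the same bound of $p+a^*$.

*Divergence.* Let $\{x_n\}$ be generated from any $x_1$. It is bounded, by Step 1 of the proof of Theorem 3.1. Consider the rounds contained in $[2n_\nu,Kn_\nu]$. They have type $\nu$, and $\alpha_n\ge\theta^2/K$ throughout them. The $\alpha_n$ in the idle part of such a round have a sum $\sigma\in[K^2\theta,1/K]$, and $\sigma/2\le\eta\le\sigma$. So (3.21) is $O(\eta/K)$.

Let $\delta$ and $\delta'$ be the distances from the iterate to $p+a^*$ at the start and at the end of such a round. The round is $(1-\eta)$-Lipschitz, so
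$$\delta'\le(1-\eta)\delta+O(\eta/K).\tag{3.22}$$
The idle part carries at least half of the sum of the $\alpha_n$ over its round. These rounds cover $[3n_\nu,(K-1)n_\nu]$, so by (3.1) their values of $\eta$ sum to at least $\frac{\alpha_1}4\log\frac{K-1}3$. This tends to infinity with $\nu$.

By (3.22), the last of these rounds starts within $o(1)$ of $p+a^*$ as $\nu\to\infty$. By (3.21), the iterates then pass within $o(1)$ of $p+h_0$. Thus $\langle x_n-p,e\rangle$ has both $c$ and $0$ as cluster points, and $\{x_n\}$ does not converge weakly. □

Theorems 3.1 and 3.2 together prove every row of the table in Section 1. One natural way to run through a countable family falls exactly on the critical scale.

**Corollary 3.3.** *Let $\alpha_n=1/(n+1)$, and let $i(n)$ run through $1;\,1,2;\,1,2,3;\dots$. There are closed hyperplanes $C_1,C_2,\dots$ in $\ell^2$ with a common point such that the sequence*
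$$x_1=0,\qquad x_{n+1}=P_{C_{i(n)}}\big((1-\alpha_n)x_n\big)$$
*does not converge strongly.*

*Proof.* Use the hyperplanes in the proof of Theorem 3.2(b). For $M=2^m\ge4$, the sweeps of lengths $2M,\dots,3M-1$ occur at times with $M^2\le n+1\le5M^2$. So (3.17) holds with $\delta=1/5$ for every $m\ge2$. □

**Remark 3.1.** Hypothesis (H1) asks only that the common fixed points be endpoints. Theorems 3.1(iii) and 3.2(c) show that this choice affects the answer. For $2\le N<\infty$ and $\alpha_n=1/(n+1)$, the gaps $G_n=\lceil\sqrt n\,\rceil$ always give convergence if all fixed points are endpoints, but can fail under (H1) alone.

**Remark 3.2.** We have not determined the exact condition for two or three single-valued mappings. In those two cases, $\sup_n\alpha_nG_n^2<\infty$ is sufficient by Theorem 3.1(iii), and $\alpha_nG_n\to0$ is necessary by Theorem 3.2(a).
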